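# How Many Test Routes Does Last-Mile Delivery Need? Optimal Rates for Fixed and Sequential Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery company that does not know its travel costs can drive test routes, record the total cost of each, and then choose a route for daily use. Bayesian $D$-optimal designs have been proposed for selecting the test routes. This paper determines how good the chosen route can be when there are fewer tests than unknown costs. Suppose that there are $m$ zones, the costs satisfy the triangle inequality, and the totals of $n$ routes are observed exactly. Let $\rho=m^2/n$. Up to logarithmic factors, the smallest achievable worst-case ratio between the chosen route and the optimal route is $\rho^{1/3}$ for a design fixed in advance and $\rho^{1/4}$ for a sequential design. These rates are proved for $m^{7/5}\log m\le n\le m^2$ and $m^{11/6}\le n\le m^2$, respectively, and polynomial-time methods attain both. In contrast, every Bayesian $D$-optimal design with equal prior variances has a ratio of order at least $\rho^{1/2}$, however its data are analyzed.

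## 1 Introduction

In last-mile delivery, a truck leaves a depot, serves a number of zones, and returns. If the travel costs are known, choosing the order of the zones is a Travelling Salesman Problem (TSP). When a company enters a new region or adopts truck-drone delivery, the costs must first be learned by trying routes. Each trial is expensive, and $m$ zones give $\binom m2$ unknown costs.

Rios and Xu (2024) formulated this task as a problem in experimental design. Each run is a Hamiltonian circuit, and the response is its total cost. Adapting the order-of-addition theory of Peng et al. (2019), they showed that the design containing all circuits is optimal for estimating the costs. For small budgets they proposed Bayesian $D$-optimal designs (see Jones et al., 2008), followed by a TSP heuristic on the estimated costs. Zheng and Rios (2024) studied $D$- and $I$-optimal designs for a directed version of the model. The simulations of Rios and Xu use as few as about $\frac14\binom m2$ runs. However, their guarantee on the final route is a limit as the number of runs tends to infinity with $m$ fixed. They also ask how to search for a route when the data arrive in stages.

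Related questions have been studied when single distances can be queried. Indyk (1999) showed that finding a spanning tree within a constant factor of the minimum takes quadratically many queries. Estimating only the optimal value is easier, both for trees (Czumaj and Sohler, 2009) and for tours (Chen et al., 2023; Azarmehr and Behnezhad, 2026). These lower-bound arguments do not apply to test routes, since each run sums $m$ distances and about $m/2$ runs already touch every edge. To our knowledge, the trade-off between the number of test routes and the quality of the final route has not been determined.

In this paper, we determine this trade-off for fixed and sequential experiments, and we show that $D$-optimal designs do not attain it. Table 1 summarizes the results.

**Table 1.** Worst-case ratio of the expected cost of the chosen route to the optimal cost, with $n\le m^2$ runs and $\rho=m^2/n$.

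| Experiment | Lower bound | Upper bound | Range of upper bound |
|---|---|---|---|
| Any Bayesian $D$-optimal design | $c\rho^{1/2}$ | | |
| Best fixed design | $c\rho^{1/3}$ | $C(\rho\log^2m)^{1/3}$ | $n\ge m^{7/5}\log m$ |
| Best sequential design | $c(\rho/\log m)^{1/4}$ | $\rho^{1/4}\log^Cm$ | $n\ge m^{11/6}$ |

Several tools come from earlier work. Describing a point by its distances to random landmarks goes back to the embeddings of Fréchet and Bourgain (1985), and Chen et al. (2023) use a sample of $m/\alpha$ points to estimate a tree cost within a factor $\alpha$. Our randomly signed bucket sums are the CountSketch of Charikar et al. (2002). The identity behind Lemma 1 is the recovery rule of a parity-check code with disjoint recovery sets (Ishai et al., 2004; Fazeli et al., 2015). The lower bounds use information inequalities familiar from sparse recovery (Price and Woodruff, 2011; Arias-Castro et al., 2013).

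## 2 Problem Formulation

Suppose there are $m$ zones, including the depot. Let $d(u,v)$ be the mean travel cost between zones $u$ and $v$. We assume only that $d$ is a metric, with zero distances allowed. For a Hamiltonian circuit $\mathbf a$, let $x(\mathbf a)$ be the indicator vector of its edges. A run on $\mathbf a$ returns

$$y(\mathbf a)=\tau(\mathbf a)+\epsilon,\qquad \tau(\mathbf a)=x(\mathbf a)^Td,\qquad \epsilon\sim N(0,\sigma^2), \tag{1}$$

with independent errors. Let $\tau^*=\min_{\mathbf a}\tau(\mathbf a)$.

A procedure performs at most $n$ runs and outputs a circuit $\hat{\mathbf a}$. It may be randomized. Its design is *fixed* if all runs are chosen before any response is seen, and *sequential* if each run may depend on earlier responses. The procedure has *guarantee* $\alpha$ if, when $\sigma=0$,

$$E\,\tau(\hat{\mathbf a})\le\alpha\,\tau^*\quad\text{for every metric } d. \tag{2}$$

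Let $\alpha_{\rm fix}(m,n)$ and $\alpha_{\rm seq}(m,n)$ be the infimum guarantees of the two kinds of procedure. Lower bounds for $\sigma=0$ hold for every $\sigma$, because an experimenter can add noise to exact data.

Throughout, $m$ is sufficiently large, $m\le n\le m^2$, and $\rho=m^2/n$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log m$. "With high probability" (w.h.p.) means with failure probability at most $m^{-C}$, where $C$ can be made as large as needed by adjusting other constants.

Three consequences of the triangle inequality are used repeatedly.

- Skipping zones never increases the cost of a circuit.
- Every distance is at most $\tau^*/2$, so two circuits can be merged at an extra cost of at most $\tau^*$.
- Every circuit costs at most $m\tau^*/2$, so an event of probability $O(1/m)$ adds only a constant to a guarantee.

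## 3 Proposed Methods

### 3.1 Measuring Many Edges at One Zone

For four distinct zones, define the *atom*

$$z(u,u';w,w')=d(u,w)-d(u,w')-d(u',w)+d(u',w').$$

This is the cost of a circuit containing the segment $u,w,w',u'$, minus its cost after $w$ and $w'$ are exchanged. Call atoms *disjoint* if they share no zone. Their exchanges can be made simultaneously, so any sum of disjoint atoms is the difference of two runs.

Our methods need sums of $B$ edges that all meet the same zone. A circuit has only two edges at each zone, so one such sum takes at least $B/2$ runs. Lemma 1 shows that many such sums can share their runs, at a cost of four runs per sum.

**Lemma 1.** *Let $B$ be prime. For $i,j,s\in\mathbb Z_B$, let $z_{ijs}$ be an atom or zero. Suppose that atoms $z_{ijs}$ and $z_{i'j's'}$ are disjoint whenever $(i,j)\ne(i',j')$ and $(i,s)\ne(i',s')$. Then all $B^2$ sums $\sum_s z_{ijs}$ can be estimated from $4B^2$ runs fixed in advance. Each error is normal with mean zero and variance at most $2(B+1)\sigma^2$.*

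### 3.2 Finding Efficient Fixed Designs

Two zones are close when they have nearly the same distance to every other zone. Algorithm 1 compares zones through a random set of landmarks, and it measures only signed sums of their distances to the landmarks.

> **Algorithm 1: Fixed Landmark Design**
>
> **Inputs:** A prime $B$, a multiple $H$ of $B$, and a uniformly random set $A$ of $2HB$ landmark zones.
>
> 1. Arrange the zones outside $A$ in a binary tree of depth at most $\log_2m$.
> 2. Independently $\lceil C\log m\rceil$ times, arrange $A$ uniformly at random into $H$ buckets, each consisting of $B$ ordered pairs $(w_s,w_s')$. Each bucket defines one coordinate $\sum_s[d(u,w_s)-d(u,w'_s)]$ of a vector $F(u)$.
> 3. Use Lemma 1 to estimate $F(u)-F(u')$ for every tree edge $uu'$. Add along the tree to obtain estimates $\hat F(u)$ of $F(u)-F(\text{root})$.
> 4. Find a minimum spanning tree for the metric $\tilde d(u,v)=\|\hat F(u)-\hat F(v)\|_\infty$, double it, and skip repeated zones.
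>
> **Return** the resulting circuit on the zones outside $A$.

Algorithm 1 is executed for two disjoint random landmark sets. The two circuits are then merged and repeated zones are skipped. All runs occur in Step 3, and none depends on a response.

**Theorem 2.** *If $n\ge m^{7/5}\log m$, then $B$ and $H$ can be chosen so that this procedure uses at most $n$ runs and, for every metric and every $\sigma\ge0$,*

$$E\,\tau(\hat{\mathbf a})\le C(\rho\log^2m)^{1/3}\,(\tau^*+\sigma m\log m).$$

The exponent combines two savings. Keeping $m/\alpha$ landmarks loses a factor of about $\alpha$. Summing them in buckets of size $\alpha^2$ also loses a factor of about $\alpha$. The losses add while the savings multiply, so about $m^2/\alpha^3$ runs are enough.

### 3.3 Sequential Construction of Designs

A sequential experiment can replace each landmark by a group of about $\alpha$ zones near it. Averaging over the group keeps the signal and can reduce the irrelevant variation by a factor of $\sqrt\alpha$. This saves a fourth factor of $\alpha$ in runs.

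There are two obstacles. The groups are unknown, and the variation may be correlated within a group. Algorithm 2 doubles the groups in stages, using each group to find its next members. After a low-rank correction, each zone is strongly correlated with only a few others, and those pairs are measured directly. The steps are specified fully in the Appendix.

> **Algorithm 2: Sequential Landmark Design (outline)**
>
> **Input:** A power of two $k$.
>
> 1. Measure the edges at a small random set of hubs, and split the zones into $O(\log m)$ classes. Apply Steps 2–6 to each class.
> 2. Remove the leading principal components, and link the zones that remain strongly correlated.
> 3. Choose landmarks at rate $1/k$.
> 4. At each distance scale, try to grow an unlinked group of $k$ zones for each landmark.
> 5. Assign each remaining zone to a landmark, using the group averages and the links.
> 6. Insert the zones into a circuit one at a time.
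>
> **Return** the merger of the circuits for all classes.

**Theorem 3.** *If $n\ge m^{11/6}$, then $k$ can be chosen so that Algorithm 2 uses at most $n$ runs and has guarantee $\rho^{1/4}\log^Cm$.*

Both algorithms use polynomially many arithmetic operations, with one eigendecomposition per class in Algorithm 2. Neither needs prior estimates of the costs or of $\tau^*$.

## 4 Results

### 4.1 Efficiency of Estimated Optimal Routes

Theorem 4 shows that neither exponent in Section 3 can be improved.

**Theorem 4.** *For $m\le n\le m^2$,*

$$\text{(a)}\quad\alpha_{\rm fix}(m,n)\ge c\rho^{1/3},\qquad\qquad\text{(b)}\quad\alpha_{\rm seq}(m,n)\ge c(\rho/\log m)^{1/4}.$$

*Both bounds remain true if a run may return any linear combination of the edge costs.*

**Corollary 5.** *Up to powers of $\log m$, $\alpha_{\rm fix}(m,n)=\rho^{1/3}$ for $m^{7/5}\log m\le n\le m^2$, and $\alpha_{\rm seq}(m,n)=\rho^{1/4}$ for $m^{11/6}\le n\le m^2$.*

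Corollary 5 follows from Theorems 2, 3 and 4. In these ranges, a route within a factor $\alpha$ of the optimum takes about $m^2/\alpha^3$ runs fixed in advance, or about $m^2/\alpha^4$ sequential runs. Test routes are therefore as informative as arbitrary linear measurements, up to logarithms. Theorem 4(a) also shows that a fixed design with any constant guarantee needs a constant fraction of $m^2$ runs.

### 4.2 Comparison with Bayesian D-Optimal Designs

Let $X$ be the $n\times\binom m2$ matrix whose rows are the vectors $x(\mathbf a)^T$ of a fixed design. With prior precision $rI$, as in the simulations of Rios and Xu (2024), a design is Bayesian $D$-optimal if it maximizes $|X^TX+rI|$ among designs with $n$ runs.

**Theorem 6.** *Let $m\le n\le m^2$ and $r>0$. Every procedure whose design is Bayesian $D$-optimal has guarantee at least $c\rho^{1/2}$. This includes procedures that choose among such designs at random.*

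Theorem 6 places no restriction on the estimator or the TSP solver. For example, take $n=m^{3/2}$. Every $D$-optimal design loses a factor of order at least $m^{1/4}$ in the worst case, while Algorithm 1 loses $\tilde O(m^{1/6})$. The determinant criterion forces the runs to be nearly orthogonal. Large variation in one part of the network then masks the short edges in another part.

## 5 Conclusion

This paper gives the optimal worst-case rates, up to logarithms, for choosing a delivery route from a limited number of test routes. The exponent is $1/3$ for fixed designs and $1/4$ for sequential designs, and it is at least $1/2$ for Bayesian $D$-optimal designs. Designing for the choice of route therefore gives a polynomial gain over designing for the estimation of all costs. Experimenting in stages gives a second polynomial gain.

Several questions remain. The lower bounds hold for all $n\ge m$, but matching upper bounds are proved only in the ranges of Table 1. The fixed design keeps its rate when $\sigma=O(\tau^*/(m\log m))$, and the sequential design is analyzed only for exact totals. The optimal rates under larger noise are open. We do not claim that the exponent $1/2$ in Theorem 6 is sharp. Finally, the results are asymptotic and concern arbitrary metrics, so road networks or accurate prior distances may allow smaller experiments.

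## References

Arias-Castro, E., Candès, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59:472–481.

Azarmehr, A. and Behnezhad, S. (2026). Metric TSP in sublinear time: Breaking two approximation. arXiv:2611.04283.

Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *Proceedings of ICALP*.

Chen, Y., Khanna, S., and Tan, Z. (2023). Sublinear algorithms and lower bounds for estimating MST and TSP cost in general metrics. In *Proceedings of ICALP*.

Czumaj, A. and Sohler, C. (2009). Estimating the weight of metric minimum spanning trees in sublinear time. *SIAM Journal on Computing*, 39:904–922.

Fazeli, A., Vardy, A., and Yaakobi, E. (2015). Codes for distributed PIR with low storage overhead. In *Proceedings of ISIT*.

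Indyk, P. (1999). Sublinear time algorithms for metric space problems. In *Proceedings of STOC*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2004). Batch codes and their applications. In *Proceedings of STOC*.

Jones, B., Lin, D. K. J., and Nachtsheim, C. J. (2008). Bayesian D-optimal supersaturated designs. *Journal of Statistical Planning and Inference*, 138:86–92.

Peng, J., Mukerjee, R., and Lin, D. K. J. (2019). Design of order-of-addition experiments. *Biometrika*, 106:683–694.

Price, E. and Woodruff, D. P. (2011). $(1+\epsilon)$-approximate sparse recovery. In *Proceedings of FOCS*.

Rios, N. and Xu, J. (2024). Experimental designs for optimizing last-mile delivery. arXiv:2410.17392.

Rosenkrantz, D. J., Stearns, R. E., and Lewis, P. M. (1977). An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6:563–581.

Zheng, J. and Rios, N. (2024). Exact designs for order-of-addition experiments under a transition-effect model. arXiv:2411.03504.

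## A Appendix - Proofs

### Proof of Lemma 1.

For $s,t,i,j\in\mathbb Z_B$, define

$$L_{s,t}=\sum_{i'}z_{i',\,t+si',\,s},\qquad R_{i,j}=\sum_s\sum_{i'\ne i}z_{i',\,j+s(i'-i),\,s}.$$

The terms of $L_{s,t}$ have distinct first indices, so they are disjoint. The terms of $R_{i,j}$ have distinct pairs $(i',s)$. Since $B$ is prime and $i'\neq i$, they also have distinct pairs $(i',j+s(i'-i))$, so they are disjoint too. Each of these $2B^2$ quantities is therefore a difference of two runs. Finally,

$$\sum_s z_{ijs}=\sum_sL_{s,\,j-si}-R_{i,j},$$

and the right side involves $2(B+1)$ runs. ∎

### Proof of Theorem 2.

Let $\alpha=(\rho\log^2m)^{1/3}$. Choose a prime $B$ between $\alpha^2/\log m$ and $2\alpha^2/\log m$. Let $H$ be the largest multiple of $B$ not exceeding $cn/(m\log m)$. The condition on $n$ gives $H\ge B$ for large $m$. Then $|A|=2HB$ has order $m/\alpha=o(m)$, so two disjoint landmark sets exist and $B^2\le m$.

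*Number of runs.* Each coordinate of $F(u)-F(u')$ equals $\sum_s z(u,u';w_s,w'_s)$. Split the tree edges into three matchings. Cut these into at most $4m/B^2$ blocks of $B^2$ edges, padding with zero terms, and index each block by $(i,j)\in\mathbb Z_B^2$. Split the buckets of one arrangement into blocks of $B$, indexed by $\mathbb Z_B$.

Fix an edge block, a bucket block and a shift $t\in\mathbb Z_B$. Let $z_{ijs}$ be the atom formed by edge $(i,j)$ and pair $s$ of bucket $i+t$. These atoms satisfy the hypothesis of Lemma 1. All choices together measure every bucket on every tree edge, using at most $(4m/B^2)\cdot H\cdot4B^2=16mH$ runs. For small $c$, the total over all arrangements and both landmark sets is at most $n$.

*Distortion.* We claim that w.h.p., for all $u,v\notin A$,

$$d(u,v)-d(u,A)-d(v,A)\le\|F(u)-F(v)\|_\infty\le C\alpha\,d(u,v). \tag{3}$$

Put $g(w)=d(u,w)-d(v,w)$, so that $|g|\le d(u,v)$. A coordinate of $F(u)-F(v)$ is $\sum_s[g(w_s)-g(w'_s)]$. Given the unordered pairs, its terms have independent random signs. Hoeffding's inequality bounds it by $C\sqrt{B\log m}\,d(u,v)$, which gives the upper bound.

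For the lower bound, let $\kappa$ be the left side of (3), and assume $\kappa>0$. If $w_u,w_v$ are the landmarks nearest to $u,v$, the triangle inequality gives $g(w_v)-g(w_u)\ge2\kappa$. With probability at least $1/2$, these two landmarks lie in different buckets. Exchanging them then changes a coordinate by at least $2\kappa$, so one of the two arrangements has a coordinate of absolute value at least $\kappa$. Each arrangement thus succeeds with probability at least $1/4$. Repetition and a union bound prove (3).

*Noise.* Each coordinate of $\hat F(u)$ adds at most $\log_2m$ estimates from Lemma 1. Its error is normal with standard deviation at most $C\sigma\sqrt B\log m$. Hence, w.h.p., all errors are at most $C\alpha\sigma\log m$.

*Cost.* Step 4 is within a factor of two of the best circuit for $\tilde d$. By (3), its true cost is w.h.p. at most

$$C\alpha(\tau^*+\sigma m\log m)+2\sum_u d(u,A).$$

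Bound $d(u,A)$ by walking forward along an optimal circuit to the next landmark. The expected number of these walks that use a given edge is at most $\sum_{i\ge1}(1-|A|/m)^i\le m/|A|$. Therefore $E\sum_ud(u,A)\le C\alpha\tau^*$. Merging the two circuits completes the proof. ∎

### Proof of Theorem 3.

Set the depot $o$ aside, since it can be inserted at the end at cost at most $\tau^*$. Let $V$ be the set of other zones. To simplify notation, write $m$ for $|V|$. Let $k\ge2$ be a power of two with $k^{20}\le m$, and put

$$M=m^2/k^4,\qquad\gamma=k^{-14}.$$

We show that, w.h.p., $\tilde O(M)$ runs produce a circuit of cost $\tilde O(k)\tau^*$. The theorem follows by taking $k$ of order $\rho^{1/4}\log^Cm$, which is allowed because $\rho\le Cm^{1/6}$. An arbitrary circuit is returned if the budget is exhausted.

The distances themselves are not identifiable from circuit costs, so we work with shifted distances. For distinct $u,v\in V$, put

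$$\bar d(u,v)=d(u,v)-p_u-p_v,\qquad p_u=d(u,o)-p_0,$$

where the constant $p_0$ makes $\bar d$ vanish on one fixed edge. Put $\bar d(u,u)=0$. The numbers $p_u$ are unknown.

Since $z(u,o;w,w')=\bar d(u,w)-\bar d(u,w')$, any entry of $\bar d$ can be obtained from the fixed edge using at most two atoms. We call this a *look-up*. Atoms within $V$ have the same value for $\bar d$ as for $d$. Also,

$$|\bar d(x,u)-\bar d(x,v)|\le2d(u,v)\qquad(x\ne u,v).$$

**Lemma 7.** *Any $N$ signed sums, each of at most $k^4$ entries of $\bar d$, can be evaluated with $O(N+M)$ runs.*

*Proof.* Choose a prime $B\in[k^4,2k^4]$. Look up the full rows of $2B^3$ spare zones. Do the same for the at most $2N/m$ zones that occur in more than $Bm$ sums. Delete all known terms from the sums.

Each sum now shares a zone with fewer than $2B^2m$ others. Greedy coloring splits the sums into at most $N/B^2+2B^2m$ batches, each containing at most $B^2$ sums on disjoint sets of zones.

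Within a batch, give each term $\pm\bar d(u,w)$ its own two spare zones $u',w'$. Up to known entries, the term equals $z(u,u';w,w')$ or $z(u,u';w',w)$. Atoms from different sums are disjoint, so Lemma 1 evaluates the batch with $4B^2$ runs. The total is $O(N+mB^4)$, and $mk^{16}\le M$. ∎

**Step 1: Hubs and classes.** Draw four independent samples $S_1,\dots,S_4$ from $V$, with replacement, each of size $\lceil Ck^{14}\log m\rceil$. Look up their rows. W.h.p. the following holds.

> **(P)** For all $u\ne v$, all but $\gamma m$ zones $x$ differ from $u,v$ and have $\bar d(x,u)-\bar d(x,v)$ between its minimum and maximum over $S_1\setminus\{u,v\}$.

Indeed, for each pair, $S_1$ meets both the $\lfloor\gamma m/3\rfloor$ zones with the largest values and the $\lfloor\gamma m/3\rfloor$ zones with the smallest values. Define

$$\delta(u,v)=\max_{x\in S_1\setminus\{u,v\}}|\bar d(x,u)-\bar d(x,v)|\le2d(u,v),\qquad\eta_w=\min_{v\in S_2}\delta(w,v).$$

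Let $\pi(w)\in S_2$ attain the minimum. Since $S_2$ is independent of $\delta$, w.h.p. every list $\mathcal N(w)=\{v:\delta(w,v)<\eta_w\}$ has at most $\gamma m$ members.

Let $T$ be the cost of one arbitrary run, so that $\tau^*\le T\le m\tau^*$. We may assume $T>0$. Put $\eta_0=T/m^2$. Classify each $w$ by the least $\eta\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ with $\eta\ge\eta_w$. There are $O(\log m)$ classes, and their circuits can be merged. From now on, fix one class $U$ and its value $\eta$. Then

$$\eta_w\le\eta\le2\eta_w+\tau^*/m\qquad(w\in U). \tag{4}$$

**Step 2: Removing correlated variation.** For $x\in V$ and $w\in U$, let $R(x,w)=\bar d(x,w)-\bar d(x,\pi(w))$ if this has absolute value at most $\eta$. Otherwise put $R(x,w)=0$ and call the entry *exceptional*. By (P), each column has at most $\gamma m$ exceptional entries.

Let $\Gamma(v,w)$ be the average of $R(x,v)R(x,w)$ over $x\in S_3$. This matrix is known and positive semidefinite. By Hoeffding's inequality, w.h.p. it is entrywise within $\eta^2k^{-7}$ of $R^TR/m$.

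Let $\Pi$ be the projection onto the eigenvectors of $\Gamma$ with eigenvalues above $\lambda=m\eta^2k^{-6}$. Since $\Pi\preceq\Gamma/\lambda$, every entry of $\Pi$ has absolute value at most $k^6/m$. The squared length of column $w$ is $\Pi_{ww}$, so each column has $\ell_1$ norm at most $k^3$.

Put $\Gamma'=(I-\Pi)\Gamma(I-\Pi)$. Call distinct zones $v,w$ *linked* if $\Gamma'(v,w)>\eta^2/k$. Since $\sum_v\Gamma'(v,w)^2\le\lambda\Gamma'(w,w)\le\lambda\eta^2$, each zone is linked to at most $m/k^4$ others.

The matrix $(I-\Pi)R^TR(I-\Pi)/m$ differs entrywise from $\Gamma'$ by at most $(1+k^3)^2\eta^2k^{-7}\le4\eta^2/k$. Hence a set $W\subseteq U$ of $j\le k$ pairwise unlinked zones satisfies

$$\|R(I-\Pi)\mathbf 1_W\|^2\le m\,(j\eta^2+5j^2\eta^2/k)\le6jm\eta^2.$$

Estimate $(R\Pi)(x,w)$ by averaging $mR(x,v)\Pi_{vw}$ over $v\in S_4$, with value zero for $v\notin U$. These terms are known and bounded by $k^6\eta$. W.h.p. all errors are therefore at most $\eta/k$.

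Adding $\bar d(x,\pi(w))$ to this estimate gives a known matrix $L$. Outside the exceptional entries, $\bar d=L+\mathcal E$, where $\mathcal E$ is $R(I-\Pi)$ minus the estimation error. For every unlinked $W$ of size $j\le k$,

$$|\mathcal E(x,w)|\le3k^3\eta,\qquad\|\mathcal E\mathbf 1_W\|^2\le12jm\eta^2. \tag{5}$$

Put $\Delta_0=20k\eta$.

**Lemma 8.** *Fix at most $m$ unlinked subsets of $U$ of size $j\le k$. Form $\mathcal X\subseteq V$ by including each zone independently with probability $q\in[j/k,1]$. Then select at most $2m/k$ of the subsets, possibly depending on $\mathcal X$. W.h.p., $\tilde O(Mqk/j)$ runs estimate $j^{-1}\sum_{w\in W}\bar d(x,w)$ within $\Delta_0$, for every selected $W$ and every $x\in\mathcal X$.*

*Proof.* For a subset $W$, let $f=\mathcal E\mathbf 1_W/j$. Call $x$ exceptional if some entry $(x,w)$ with $w\in W$ is exceptional. By (5), Chernoff's inequality and $k^{20}\le m$, the following hold w.h.p. for all the fixed subsets:

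$$qm/2\le|\mathcal X|\le2qm,\qquad\sum_{x\in\mathcal X}f(x)^2\le24qm\eta^2/j,$$

and $\mathcal X$ contains at most $2q\gamma jm$ exceptional zones.

For each selected $W$, partition $\mathcal X$ at random into buckets of size $jk^2$, with at most one smaller bucket. Draw independent signs $\varepsilon_x$. For each bucket, measure $\sum_x\varepsilon_x\sum_{w\in W}\bar d(x,w)$, which has at most $k^4$ terms. To estimate the average at $x$, subtract the contribution of $L$ from the other zones in its bucket, and divide by $j\varepsilon_x$.

Two zones share a bucket with probability at most $2jk^2/(qm)$. So another zone in the bucket of $x$ is exceptional with probability at most $4\gamma k^4\le1/8$. If none is, the error is a signed sum of $f$ over the other zones in the bucket. That sum has second moment at most $48k^2\eta^2$, so it exceeds $\Delta_0$ in absolute value with probability less than $1/8$.

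The median of $C\log m$ independent repetitions is therefore accurate w.h.p. The number of sums is $\tilde O\big((m/k)\cdot qm/(jk^2)\big)=\tilde O(Mqk/j)$, and Lemma 7 evaluates them. ∎

**Step 3: Landmarks.** If $|U|\le m/k^2$, look up all entries on $U$ and insert each zone at its cheapest position. By (10) below, this costs $O(\log m)\tau^*$.

Otherwise, apply Lemma 8 to the singletons of $U$ with $q=1/k$, and select the singletons in $A=\mathcal X\cap U$. W.h.p. $3\le|A|\le2m/k$, and all entries of $\bar d$ on $A$ are estimated within $\Delta_0$. For $a\in A$, define

$$e_a=\tfrac12\min\{d(a,b)+d(a,b')-d(b,b'):\ b,b'\in A\setminus\{a\},\ b\ne b'\}.$$

Then $0\le e_a\le d(a,A\setminus\{a\})$, so $\sum_ae_a\le\tau^*$. Replacing $d$ by $\bar d$ in this definition gives $e_a-p_a$. We therefore know $\hat e_a-p_a$ for a number $\hat e_a$ with $|\hat e_a-e_a|\le2\Delta_0$.

For $x,w\neq a$ with $x\ne w$, define

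$$h_a(x)=d(x,a)-\hat e_a,\qquad\psi_a(x)=\max_{s\in S_1\setminus\{a,x\}}[d(a,s)-d(x,s)]-\hat e_a,$$

$$g_{a,w}(x)=d(x,w)-h_a(w),\qquad g_{a,a}(x)=h_a(x).$$

The number $\psi_a(x)+p_x$ is known, and one look-up gives $h_a(x)-p_x$. Once $\bar d(w,a)$ has been looked up, $g_{a,w}(x)-p_x$ is $\bar d(x,w)$ plus a known number. The unknown $p_x$ cancels in every test and comparison below.

The function $g_{a,w}$ serves as a substitute for $h_a$. The triangle inequality gives $g_{a,w}(x)\le d(x,a)+|\hat e_a|$. For $w\ne a$, property (P) gives

$$h_a(x)-g_{a,w}(x)\le h_a(w)+\psi_a(w)\quad\text{for all but }\gamma m\text{ zones }x. \tag{6}$$

**Step 4: Growing the groups.** This step and the look-ups of Step 5 are performed separately for each of the $O(\log m)$ scales $\Delta\in\{\Delta_0,2\Delta_0,\dots\}$ with $\Delta\le T$. Say that $x\in U\setminus\{a\}$ is *near* $a$ if $d(x,a)\le\Delta$ and $e_a\le\Delta$. In that case

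$$h_a(x)\le3\Delta,\qquad\psi_a(x)\le3\Delta,\qquad g_{a,w}(x)\le4\Delta. \tag{7}$$

Initially every landmark is active and $W_a=\{a\}$. At the start of stage $i=0,\dots,\log_2k$, each active $a$ has an unlinked group $W_a$ of size $j=2^i$. Its members $w\ne a$ satisfy $h_a(w)+\psi_a(w)\le9i\Delta$.

Apply Lemma 8 with a fresh sample $\mathcal X$ and $q=\min(1,Cj\log m/k)$. For $x\in\mathcal X\setminus W_a$, this yields $\hat g_a(x)-p_x$, where $\hat g_a(x)$ is within $\Delta$ of the average of $g_{a,w}(x)$ over $w\in W_a$. By (6),

$$h_a(x)\le\hat g_a(x)+(9i+1)\Delta \tag{8}$$

for all but $2\gamma m^2$ of these pairs $(x,a)$. By (7), $\hat g_a(x)\le5\Delta$ when $x$ is near $a$.

If $j=k$, go to Step 5. Otherwise, say that a set *covers* $x$ if it contains $x$ or a zone linked to $x$. For each active $a$, scan the zones $x\in\mathcal X\cap U$ as follows.

- If $x$ is not covered by the current $W_a$ and $\hat g_a(x)+\psi_a(x)\le8\Delta$, look up $\bar d(x,a)$.
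- After such a look-up, add $x$ to $W_a$ if $h_a(x)+\psi_a(x)\le9(i+1)\Delta$.
- Stop when $|W_a|=2j$. If the scan ends first, retire $a$ and keep its current group.

A look-up that does not add a zone violates (8). Each stage therefore uses $O(m+\gamma m^2)$ look-ups.

W.h.p., the group of a retired landmark $a$ leaves fewer than $k$ zones near $a$ uncovered. To see this, note that there are at most $m^j$ ways to add fewer than $j$ zones to its group at the start of the stage. For each resulting set that leaves at least $k$ near zones uncovered, $\mathcal X$ misses all of them with probability at most $(1-q)^k\le m^{-Cj}$. By a union bound, $\mathcal X$ contains an uncovered near zone for every such set. But by (7), a near zone in $\mathcal X$ that is uncovered at the end would have been added during the scan.

**Step 5: Assignment.** At the last stage $\mathcal X=V$. For each $x\in U\setminus A$, look up $\bar d(x,a)$ for one arbitrary landmark and for every landmark whose group covers $x$. This takes $O(m+|A|k\cdot m/k^4)=O(M)$ look-ups.

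Also look up $\bar d(x,a)$ for the active landmarks with $x\notin W_a$, in increasing order of $\hat g_a(x)$. Stop at the first one that satisfies (8). This takes $O(m+\gamma m^2)$ look-ups in total.

After all scales, assign $x$ to the looked-up landmark that minimizes $h_a(x)$, and call this minimum $h(x)$. Suppose $x$ is near $a$ at scale $\Delta$, and either $a$ stays active or $W_a$ covers $x$. Then either $a$ is looked up, or the search stops earlier at a landmark $a'$ with $\hat g_{a'}(x)\le5\Delta$. In both cases, $h(x)\le C\Delta\log m$.

Let $r(x)$ be the distance from $x$ to its third nearest landmark. Call $x$ *served* at scale $\Delta$ if $r(x)\le\Delta$ and $h(x)\le C\Delta\log m$. Every $x$ is served when $\Delta\ge\max(\tau^*,\Delta_0)$.

For a scale $\Delta<\tau^*$, cut an optimal circuit on $U$ into at most $2\tau^*/\Delta$ arcs of diameter at most $\Delta$. These arcs do not depend on $A$. W.h.p. every arc with at least $Ck\log m$ zones contains three landmarks. If $a$ is one of them, all other zones of the arc are near $a$. By Step 4, all but $k$ of the non-landmarks in that arc are then served. Thus at most $Ck\tau^*\log m/\Delta$ zones are unserved at scale $\Delta$.

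Let $\Delta(x)$ be the least value in $\{\Delta_0,2\Delta_0,\dots\}$ at which $x$ is served. The difference $\Delta(x)-\Delta_0$ is the sum of the smaller scales. Therefore

$$\sum_{x\in U\setminus A}(\Delta(x)-\Delta_0)\le Ck\tau^*\log^2m. \tag{9}$$

If $x$ is assigned to $a$, then $d(x,a)\le C\Delta(x)\log m+e_a$. Suppose that $x'$ is also assigned to $a$. Choose distinct $b,b'\in A\setminus\{a\}$ with $d(x,b)\le r(x)$ and $d(x',b')\le r(x')$. Since $d(b,b')\le d(a,b)+d(a,b')-2e_a$,

$$d(x,x')\le2r(x)+2r(x')+h(x)+h(x')+4\Delta_0\le C(\Delta(x)+\Delta(x'))\log m.$$

**Step 6: Insertion.** Order $U$ with the landmarks first. For each zone after the first, let $t(x)$ be its distance to the nearest earlier zone. The $i$ zones with the largest values of $t$ are pairwise at least the $i$th largest value apart, so that value is at most $\tau^*/i$. As in Rosenkrantz et al. (1977), it follows that

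$$\sum_xt(x)\le C\tau^*\log m. \tag{10}$$

Start with the first two zones and insert the rest in order. Inserting $x$ between consecutive zones $v,v'$ costs $\bar d(x,v)+\bar d(x,v')-\bar d(v,v')+2p_x$, which is at most $2d(x,v)$. Positions can thus be compared using three look-ups each. Use the cheapest of the following positions:

- a position next to each earlier zone of $\mathcal N(x)$;
- if $x\in A$, the cheapest position according to the estimates from Step 3;
- if $x\notin A$, a position next to the most recently inserted zone assigned to the same landmark, or next to that landmark if there is none.

This takes $O(\gamma m^2)$ look-ups. The second position costs at most $2t(x)+6\Delta_0$, and the third is bounded by Step 5. Each zone serves as the neighbor in the third position at most once. By (9) and $\sum_ae_a\le\tau^*$, inserting $x$ therefore costs at most

$$2t(x)+C\Delta_0\log m+\nu(x),\qquad\text{where }\nu\ge0\text{ and }\sum_x\nu(x)=\tilde O(k)\tau^*.$$

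It remains to account for the term $\Delta_0$. If $2t(x)<\eta_x$, the nearest earlier zone lies in $\mathcal N(x)$, and the insertion costs at most $2t(x)$. Otherwise (4) gives $\Delta_0\le20k(4t(x)+\tau^*/m)$. Summing with (10), the circuit on $U$ costs $\tilde O(k)\tau^*$. All steps together use $\tilde O(M)$ runs. ∎

### Proof of Theorem 4.

We average over a random metric that does not depend on the procedure, so the procedure may be taken to be deterministic. It is extended arbitrarily to data that do not come from a metric.

Let $K\ge256$ be an integer, $b=4\sqrt{\log m}$, and $\Delta=bm/K$. Let $U$ be a set of zones. Give its members independent uniform labels $\chi(u)\in\{1,\dots,K\}$, and give all other zones label $0$. Put $\theta_{uv}=1$ if $\chi(u)\ne\chi(v)$, and $\theta_{uv}=0$ otherwise. Given $U$, these indicators are pairwise independent, with variances at most $1/K$.

**Lemma 9.** *Let $U$ be determined by side information that is drawn before the labels and is known to the procedure. Suppose that $E|U|\ge m/2$. Suppose also that, outside an event of probability $m^{-2}$, $d$ is a metric with $d\ge\Delta\theta$ and $\tau^*\le Cbm$. Then the guarantee is at least $cm/K$ if either of the following holds.*

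1. *The expected number of edges of $\hat{\mathbf a}$ joining different labels is at least $m/4-1$.*
2. *The mutual information between $\chi$ and the data, given the side information, is at most $\frac18m\log K$.*

*Proof.* In the first case, a guarantee $\alpha$ gives $\alpha Cbm\ge\Delta(m/4-2)$.

In the second case, list $U$ in the order of $\hat{\mathbf a}$. Let $N$ count the consecutive pairs in this list with equal labels. For a list independent of the labels, $N$ is binomial with success probability $1/K$, and $EK^N\le2^m$.

The Donsker–Varadhan inequality states that $E_Pf\le{\rm KL}(P\|Q)+\log E_Qe^f$. Apply it conditionally on the side information, with $f=N\log K$, to the joint law of $(\chi,\hat{\mathbf a})$ and the product of its marginals. This gives $EN\le m/8+m\log2/\log K\le m/4$. The circuit has at least $|U|-1-N$ label changes, so the first case applies. ∎

For this theorem, let $U$ contain all zones and put

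$$d(u,v)=3b+\xi_{uv}+\Delta\theta_{uv}, \tag{11}$$

where the $\xi_{uv}$ are independent standard normal variables. Outside an event of probability $m^{-2}$, all $|\xi_{uv}|\le b$. Then $3b+\xi$ has values in $[2b,4b]$ and is a metric, so $d$ is a metric. Visiting the zones label by label gives $\tau^*\le4bm+\Delta K=5bm$.

**(a)** The data are equivalent to $Q(\Delta\theta+\xi)$, where $Q$ has at most $n$ orthonormal rows. Mutual information is at most the average divergence from any fixed law. Comparing with $N(\Delta Q\,E\theta,I)$ bounds it by

$$\frac{\Delta^2}2E\|Q(\theta-E\theta)\|^2\le\frac{\Delta^2n}{2K}=\frac{8m^2n\log m}{K^3}.$$

Take $K=\lceil C(mn)^{1/3}\rceil$ with $C$ large. Since $K\ge m^{2/3}$, the bound is at most $\frac18m\log K$. Lemma 9 gives a guarantee of at least $c\rho^{1/3}$.

**(b)** Orthonormalize the measurement vectors as they are chosen, discarding those in the span of earlier ones. The procedure then observes $q_t^T(\Delta\theta+\xi)$, where the $q_t$ are orthonormal and each is determined by the past. Given the past and the labels, this observation has law $N(\Delta q_t^T\theta,1)$.

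Put $n_v=\sum_t\sum_uq_t(uv)^2$. Since $\sum_vn_v\le2n$, at most $m/4$ zones have $n_v>8n/m$.

Fix $v$ and the labels of the other zones, with label classes $V_1,\dots,V_K$. Modify the procedure to halt without output just before $n_v$ would exceed $8n/m$. Let $P_i$ be the law of its observations when $\chi(v)=i$, and let $P_0$ be the law when $v$ has a new label. The chain rule and the Cauchy–Schwarz inequality give

$${\rm KL}(P_0\|P_i)=\frac{\Delta^2}2E_0\sum_t\Big(\sum_{u\in V_i}q_t(uv)\Big)^2\le\frac{\Delta^2|V_i|}2E_0\sum_t\sum_{u\in V_i}q_t(uv)^2.$$

At most $K/8$ classes have more than $8m/K$ members. Over the other classes, these divergences sum to at most $32\Delta^2n/K$.

Let $\mathcal A_i$ be the event that there is an output and the successor of $v$ in it lies in $V_i$. These events are disjoint. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_iP_i(\mathcal A_i)\le\frac1K+\frac18+\frac{4\Delta\sqrt n}K\le\frac14$$

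when $K=\lceil8(bm\sqrt n)^{1/2}\rceil$.

In the original procedure, the expected number of zones whose successor has the same label is therefore at most $m/4+m/4$. Lemma 9 gives a guarantee of at least $cm/K\ge c(\rho/\log m)^{1/4}$. Neither part used that the measurements are circuits. ∎

### Proof of Theorem 6.

Every guarantee is at least one, so we may assume that $\rho$ exceeds a large constant.

**Lemma 10.** *If $X$ is Bayesian $D$-optimal, at most $Cn/\rho$ eigenvalues of $XX^T$ are below $m/2$.*

*Proof.* Maximizing $|X^TX+rI|$ is equivalent to maximizing $|XX^T+rI|$.

Let $M_f=E\,xx^T$ for a uniformly random circuit. Its entries are $2/(m-1)$ on the diagonal, $2/((m-1)(m-2))$ for adjacent edges, and $4/((m-1)(m-2))$ for disjoint edges (Rios and Xu, 2024). If $G$ is the zone-edge incidence matrix, then

$$M_f=\frac{2\,[(m-2)I+2\,\mathbf 1\mathbf 1^T-G^TG]}{(m-1)(m-2)}\preceq\frac CmI+\frac C{m^2}\mathbf 1\mathbf 1^T.$$

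We build a comparison design greedily. Suppose $X_t$ has $t<n$ rows, and put $W=X_t^T(X_tX_t^T+rI)^{-1}X_t$. Adding a row $x$ multiplies $|X_tX_t^T+rI|$ by $m+r-x^TWx$. We have

$${\rm tr}\,W\le\min(n,nm/r),\qquad\mathbf 1^TW\mathbf 1\le m^2\min(1,n/r).$$

Since $n\ge m$, the average of $x^TWx$ over all circuits is at most $Cn/(m+r)$. Choose a circuit whose value is at most this average. A circuit already used has value at least $m^2/(m+r)$, so no circuit is repeated. Hence the optimal design satisfies

$$|XX^T+rI|\ge(m+r)^n\exp\big(-Cn^2/(m+r)^2\big).$$

Let $\lambda_i$ be the eigenvalues of $XX^T$, and put $z_i=(\lambda_i-m)/(m+r)$. The trace of $XX^T$ is $nm$, so $\sum_iz_i=0$ and

$$\sum_i[z_i-\log(1+z_i)]\le Cn^2/(m+r)^2.$$

Every term is nonnegative. A term with $\lambda_i<m/2$ is at least $z_i^2/2\ge m^2/(8(m+r)^2)$. There are thus at most $Cn^2/m^2=Cn/\rho$ such terms. ∎

*The random metric.* Let $\omega=\rho^{1/4}$, $J=\lceil m/\omega\rceil$, and $K=\lceil C_0\sqrt n\rceil$, where the constant $C_0$ is chosen last. Independently give each zone a uniform index $\ell(u)\in\{1,\dots,J\}$ and a sign $s_u\in\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$. Reveal these as side information. Put $U=\{u:s_u=0\}$, and draw the labels $\chi$ as before.

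All zones in $U$ have one common *type*. Any other zone has type $(\ell(u),s_u)$. Let $\theta'_{uv}$ indicate that $u$ and $v$ have different types.

Define a matrix $Z$ whose rows are edges and whose columns are two-element subsets of $\{1,\dots,J\}$. If $\ell(u)\ne\ell(v)$, row $uv$ has entry $s_us_v$ in column $\{\ell(u),\ell(v)\}$. All other entries are zero. For an independent standard normal vector $\zeta$, add

$$\omega\,(3b\,\theta'+Z\zeta)$$

to (11). This term depends only on the types of the endpoints and vanishes when they are equal. If all entries of $\zeta$ are at most $b$ in absolute value, its other values lie in $[2b\omega,4b\omega]$, so it is a metric. Visiting $U$ by label and then the other zones by type gives

$$\tau^*\le4bm+\Delta(K+1)+4b\omega(2J+1)\le Cbm$$

outside an event of probability $m^{-2}$. It remains to verify the information bound in Lemma 9.

*Heavy edges.* Call an edge *heavy* if more than $\sqrt n$ runs use it, and *light* otherwise. There are at most $m\sqrt n$ heavy edges. Given the side information, the entropy of $\theta$ on these edges is at most

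$$m\sqrt n\cdot\frac{2\log K}K\le\frac2{C_0}\,m\log K. \tag{12}$$

Let $\Lambda$ be the coordinate projection onto the light edges. The data are determined by the side information, the heavy part of $\theta$, and

$$Y'=X(\Delta\Lambda\theta+\xi+\omega Z\zeta).$$

Put $\Omega=I+\omega^2ZZ^T$ and $\mathcal I=X^T(X\Omega X^T)^+X$, where $+$ denotes the pseudoinverse. As in the proof of Theorem 4(a), the information in $Y'$ is at most

$$\frac{\Delta^2}{2K}\,E\,{\rm tr}(\Lambda\mathcal I\Lambda). \tag{13}$$

*Bounding the trace.* Let the columns of $O$ be orthonormal eigenvectors of $XX^T$ for all eigenvalues at least $m/2$. Put

$$X_1=O^TX,\qquad\Sigma=X_1\Omega X_1^T,\qquad\mathcal I_1=X_1^T\Sigma^{-1}X_1.$$

The matrices $\Omega^{1/2}\mathcal I\Omega^{1/2}$ and $\Omega^{1/2}\mathcal I_1\Omega^{1/2}$ are projections onto nested subspaces. By Lemma 10, their ranks differ by at most $Cn/\rho$. Since $\Omega\succeq I$, replacing $\mathcal I$ by $\mathcal I_1$ changes the trace in (13) by at most $Cn/\rho$.

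Let $P$ be the projection onto the row space of $X\Lambda$. It has rank at most $n$, is supported on the light edges, and satisfies $XP=X\Lambda$. Therefore

$${\rm tr}(\Lambda\mathcal I_1\Lambda)=\|\Sigma^{-1/2}X_1P\|_F^2.$$

We have $E\,ZZ^T=\kappa I$, where $\kappa=\frac14(1-1/J)\ge\frac18$. Write $\Xi=ZZ^T-\kappa I$, so that $\kappa P=ZZ^TP-\Xi P$. Since $\Sigma\succeq\omega^2X_1ZZ^TX_1^T$, $\Sigma\succeq(m/2)I$, and $E\|Z^TP\|_F^2\le n$,

$$E\,{\rm tr}(\Lambda\mathcal I_1\Lambda)\le\frac{Cn}{\omega^2}+\frac Cm\,E\|X\Xi P\|_F^2. \tag{14}$$

Fix a circuit $x$ and a vector $v$. Expand $x^T\Xi v$ over pairs $(e,f)$, where $e$ is an edge of the circuit and $f$ is any edge.

The terms with $e=f$ have mean zero, and those on disjoint edges are independent. Their sum has second moment at most $3\sum_{e\in x}v_e^2$.

For $e\ne f$, the random signs make two terms orthogonal unless they have the same symmetric difference $e\triangle f$ of endpoints. Each symmetric difference belongs to at most six terms. A term is nonzero with probability at most $1/J$ if $e$ and $f$ are adjacent, and at most $2/J^2$ otherwise. Each $f$ is adjacent to at most four edges of the circuit. Consequently,

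$$E(x^T\Xi v)^2\le C\sum_{e\in x}v_e^2+C\|v\|^2\Big(\frac1J+\frac m{J^2}\Big)\le C\sum_{e\in x}v_e^2+\frac{C\omega^2}m\|v\|^2.$$

Sum this inequality over the rows of $X$ and the columns of $P$. Each light edge is used at most $\sqrt n$ times, so

$$E\|X\Xi P\|_F^2\le C(n^{3/2}+n^2\omega^2/m).$$

Substituting in (14), with $\omega^2=m/\sqrt n$, gives $E\,{\rm tr}(\Lambda\mathcal I\Lambda)\le Cn^{3/2}/m$.

Thus (13) is at most $Cm\log m/C_0^3$. Since $K\ge\sqrt m$, the sum of (12) and (13) is at most $\frac18m\log K$ when $C_0$ is large. By Lemma 9, the guarantee is at least $cm/K\ge c\rho^{1/2}$. ∎
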